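\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}

\title{A Quadratic Law for Online Model Uploading in Vehicular Federated Learning with Independent Slots and Peak Power Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vehicular federated learning (VFL), a local model counts only if all of it is delivered before the round ends. Yan \emph{et al.} schedule such uploads online, with vehicle-to-vehicle relaying, and compare the result with the offline optimum. We determine, up to a polylogarithmic factor, how close any online scheduler can come when the channels are independent across slots, their distributions are known, and only peak powers are constrained. If the offline optimum completes an expected fraction $\omega\in(0,1)$ of the uploads, the best fraction that can be guaranteed online, with unrestricted computation, lies between $c_0\omega^2/\ln^5(e/\omega)$ and $\omega^2/2$. Here $c_0>0$ is an absolute constant. Neither bound depends on the number of vehicles, the round length or the model size, and the guarantee allows arbitrary dependence among vehicles within a slot. The exponent two is already forced by i.i.d.\ on-off channels. The guarantee extends to the sigmoid surrogate of Yan \emph{et al.}, whereas the vanishing optimality gap stated for that surrogate is unattainable. Finally, no positive fraction can be guaranteed if the slots may be dependent or if the relays have binding energy budgets.
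\end{abstract}

\section{Introduction}

In vehicular federated learning (VFL), source vehicles (SOVs) train local models and send them to a roadside unit (RSU) over a shared, rapidly varying channel. Nearby opportunistic vehicles (OPVs) can help as relays through vehicle-to-vehicle (V2V) links. The RSU discards incomplete models. Every slot given to an SOV is therefore a bet that this SOV will later have good enough channels to finish.

Yan \emph{et al.} \cite{veds} formulate the maximization of the number of completed uploads as a stochastic optimization problem. Their V2V-enhanced dynamic scheduling (VEDS) algorithm replaces the step objective by a sigmoid and weights each SOV by the derivative of that sigmoid. Their Theorem~3 bounds the gap to the offline optimum by a term that vanishes as energy becomes unimportant. This raises the question of what can be achieved, by any algorithm, when energy is not a concern at all.

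The step objective makes this question delicate. Online allocation methods typically deliver a constant fraction of the offline data, or a $1-\epsilon$ fraction when each slot carries little data. A scheduler can meet either guarantee without completing a single upload. It is thus unclear whether any guarantee survives when an upload takes many slots.

In this work, we answer the question for channels that are independent across slots, with known distributions and non-binding energy budgets. The relevant parameter is the expected fraction $\omega$ of SOVs that the offline optimum completes. Our contributions are as follows.

\begin{itemize}
\item We show that no online scheduler can guarantee a fraction above $\omega^2/2$, for any $\omega\in(0,1)$. The example also contradicts \cite[Theorem~3]{veds}. A quadratic bound, up to a logarithmic factor cubed, holds even when all channels are i.i.d.\ on-off variables.

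\item We prove that this limit is tight up to a factor $O(\ln^5(e/\omega))$, which is our main result. In particular, if a constant fraction can be completed offline, then a constant fraction can be completed online, for every model size. No compression, extra bandwidth or small-slot assumption is needed. The scheduler is not claimed to be computationally efficient.

\item We extend the guarantee to every continuous nondecreasing utility with values in $[0,1]$. This includes the sigmoid, uniformly in its steepness.

\item We show that the guarantee fails with dependent slots. It also fails with binding OPV energy budgets, even if the online scheduler's budgets are larger by any constant factor.
\end{itemize}

Section II discusses earlier work, and Section III describes the model. Section IV formulates the problem and gives the impossibility results. Section V presents the scheduler that nearly matches them. Section VI examines the assumptions, and Section VII concludes.

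\section{Related Works}

The closest work is \cite{veds}, whose model we adopt and whose analysis builds on Lyapunov optimization \cite{neely}. The recent FedPGT scheme \cite{fedpgt} uses partially delivered gradients. Its objective has diminishing returns, so it does not face the difficulty studied here.

Comparisons of online and offline values under independent inputs are known as prophet inequalities. Constant ratios hold for matching with arriving items \cite{alaei} and for arriving buyers with subadditive valuations \cite{correa,chawla}. For arriving buyers with complementary valuations, the guarantees deteriorate with the degree of complementarity or the bundle size \cite{fgl,bundle}. In our problem the items (slots) arrive, and an upload is a complementary bundle of unbounded size. We know of no earlier prophet inequality for this setting that is free of both the bundle size and the number of agents.

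All-or-nothing rewards have been studied under adversarial inputs, in online set packing \cite{emek}, its extension with redundancy \cite{mansour}, and the problem of picking a winner \cite{aafl}. For online max-min allocation among $n$ agents in random order, a $1-\epsilon$ fraction of the optimum is achievable when the optimum exceeds the largest item by a factor $\Omega(\epsilon^{-2}\log n)$ \cite{santa}. We allow neither a shortfall nor a restriction on item sizes.

Several of our ingredients are borrowed. Theorem~1 combines the pattern of public items followed by private items \cite{santa} with the uniform strategy of General Lotto games \cite{hart}. Acting on the marginals of an offline solution comes from stochastic matching \cite{manshadi}, and random thinning comes from contention resolution \cite{crs}. Lemma~2 rests on the entropy bound familiar from parallel repetition \cite{raz}. We use the van den Berg--Kesten--Reimer (BKR) inequality \cite{bk,reimer}, and Section VI adapts constructions from \cite{kvv,abku}. The main new step, in Section V, converts a joint offline success probability into individual online success probabilities with no loss in the exponent.

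\section{System Model}

\subsection{VFL Model}
We consider one training round with $n$ SOVs and $T$ slots. Each SOV holds a model of $Q>0$ bits, and at most one SOV is scheduled per slot. An SOV \emph{completes} if it delivers at least $Q$ bits during the round. As in problem $P1$ of \cite{veds}, the objective is the number of SOVs that complete.

\subsection{Communication Model}
Let $\kappa$ be the slot length and $\beta$ the bandwidth. Index the RSU by $0$, and normalize the channel gains $h$ by the noise power. By direct transmission with power $p_m$, SOV $m$ delivers $\kappa\beta\log_2(1+p_mh_{m,0})$ bits in a slot. By cooperative transmission with a set $\mathcal R$ of OPVs, it delivers $\frac{\kappa\beta}{2}\log_2(1+\chi)$ bits, where
\[
\chi=p_mh_{m,0}+\sum_{u\in\mathcal R}p_uh_{u,0}.
\]
The relays must be able to decode, which requires $\chi\le p_mh_{m,u}$ for all $u\in\mathcal R$.

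The \emph{rate} $r_m(t)\ge0$ is the largest number of bits that SOV $m$ can deliver in slot $t$, over both modes, all relay sets and all powers within the peak limits. It is zero while the SOV is still computing. Any nonnegative rates can be realized by direct links with suitable gains. Except in Section VI, we assume the following.

\noindent\emph{Assumption 1:} The vectors $\boldsymbol r(t)=(r_1(t),\dots,r_n(t))$ are independent across $t$, and their distributions are known.

\noindent\emph{Assumption 2:} The energy budgets suffice for peak power in every slot. Hence a scheduled SOV delivers $r_m(t)$ bits.

The distributions may vary with $t$, as they do along known trajectories. The coordinates of $\boldsymbol r(t)$ may be arbitrarily dependent, which matters because SOVs share relays.

\section{Problem Formulation and Limits}

\subsection{Problem Formulation}
An online scheduler assigns slot $t$ after seeing $\boldsymbol r(1),\dots,\boldsymbol r(t)$, and it may randomize. Let $\ALG$ be the largest expected number of completions of an online scheduler. Let $\OPT$ be the expected maximum number of completions when all rates are known in advance. We study
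\[
\Gamma(\omega)\triangleq\inf\{\ALG/n:\ \OPT\ge\omega n\},
\]
where the infimum is over all $n$, $T$, $Q$ and rate distributions.

More generally, an SOV that delivers $z$ bits may earn a utility $f(z)$. We then write $\ALG_f$ and $\OPT_f$ for the optimal expected total utilities. Problem $P2$ of \cite{veds} uses the sigmoid $\sigma(z)=[1+\exp(-\alpha(z-Q)/Q)]^{-1}$.

\subsection{Limits of Online Scheduling}

\head{Theorem 1.} \emph{For every $\omega\in(0,1)$, we have $\Gamma(\omega)\le\omega^2/2$. The bound is approached by instances in which all rates are mutually independent. On each of these instances, $\ALG_\sigma\to\ALG$ and $\OPT_\sigma\to\OPT$ as $\alpha\to\infty$.}

\pf Take integers $1\le M_0<M$, let $Q=M$, and let $n$ be a multiple of $2M$. In the first $D=nM_0(M_0+1)/(2M)$ slots, every SOV has rate $1$. Each SOV $m$ then has a private slot, in which its rate is $M-Y_m+\frac12$ and all other rates are zero. The $Y_m$ are independent and uniform on $\{1,\dots,M\}$.

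SOV $m$ can complete exactly when it receives at least $Y_m$ common slots. An online scheduler fixes the number $z_m$ of these slots independently of $Y_m$. Therefore
\[
\ALG\le\sum_m\frac{\E z_m}{M}\le\frac DM=\frac{M_0(M_0+1)}{2M^2}\,n .
\]
By the law of large numbers, as $n\to\infty$, the SOVs with $Y_m\le M_0$ number $nM_0/M+o(n)$ and need $D+o(n)$ common slots. After dropping $o(n)$ of them, an offline scheduler completes the rest. Letting $M\to\infty$, with $M_0/M$ tending to $\omega$ from above, proves the bound.

For any nondecreasing utility, it is optimal to use every private slot. All totals are then at distance at least $\frac12$ from $Q$, where $\sigma$ differs from the step function by at most $e^{-\alpha/(2M)}$. This proves the last claim. \done

In \cite[Theorem~3]{veds}, the gap between the offline sigmoid optimum and VEDS is bounded by $T^2\Phi/(V\psi(\alpha))$. There $\psi(\alpha)>0$, $V$ is a free weight, and $\Phi$ is bounded independently of $V$. The gap would thus vanish as $V\to\infty$. However, for $\omega$ near $1$ and $\alpha$ large, the instance above has a gap of at least $n/3$ for every online scheduler. The stated bound therefore cannot hold in general. Its proof replaces the sigmoid derivatives by a common lower bound in a sum whose terms can have either sign.

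The instance of Theorem 1 withholds all information until the end of the round. The quadratic loss does not depend on this feature.

\head{Theorem 2.} \emph{Fix an integer $B\ge2$. Let all $r_m(t)$ be i.i.d., equal to $Q/B$ with probability $1/T$ and to $0$ otherwise. For all large $T$ there is an $n$, tending to infinity with $T$, such that $\omega=\OPT/n$ satisfies $1/(6B!)\le\omega\le1/B!$ and}
\[
\ALG\le22\,\omega^2n\,\log_2^3(2/\omega).
\]
\pf See Appendix \ref{appT2}. \done

\section{Conditioned Claim Scheduling Algorithm}

In this section, we show that no instance is much worse than those of Theorem 1. Let $\varphi(\omega)\triangleq\omega^2/\ln^5(e/\omega)$, which is increasing on $(0,1]$.

\head{Theorem 3.} \emph{There is an absolute constant $c_0\in(0,1)$ such that every instance satisfying Assumptions 1 and 2, with $\OPT=\omega n>0$, has $\ALG\ge c_0\varphi(\omega)n$. Consequently,}
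\[
\frac{c_0\,\omega^2}{\ln^5(e/\omega)}\le\Gamma(\omega)\le\frac{\omega^2}{2},\qquad 0<\omega<1 .
\]

We first select a set of $K$ SOVs that can be completed together with some probability $\theta^K$. The scheduler imitates the offline allocation conditioned on this possibly very rare event. Next, we show how a single SOV makes up for the slots that it loses in the imitation. Finally, the BKR inequality shows that the average SOV, once activated, succeeds with probability $\Omega(\theta)$.

We assume that each $\boldsymbol r(t)$ takes finitely many values. This restriction is removed at the end of Section \ref{secfull}.

\subsection{Transformation to a Fixed Set of SOVs}

A set $A$ of SOVs is \emph{completable} for given rates if some assignment of the slots completes all its members. Let $P(A)$ be the probability of this event, with $P(\emptyset)=1$. Choose a nonempty set $S$ that maximizes $|S|P(S)^{1/|S|}$, and put
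\[
K=|S|,\qquad\theta=P(S)^{1/K},\qquad k=\lceil\ln(e/\theta)\rceil .
\]

\head{Lemma 1.} \emph{We have $\theta K\ge\omega^2n/(4e)$ and $1\le k\le5\ln(e/\omega)$. Moreover, every $G\subseteq S$ satisfies}
\begin{equation}
P(S\setminus G)\le e^{|G|}\theta^{K-|G|}.\label{rest}
\end{equation}
\pf See Appendix \ref{appL1}. \done

An \emph{item} $i=(t,\boldsymbol v)$ consists of a slot and a possible value of its rate vector. It \emph{occurs} if $\boldsymbol r(t)=\boldsymbol v$, which has probability $\mu(i)>0$. We write $r_m(i)=v_m$, and $r_m(O)=\sum_{i\in O}r_m(i)$ for a set $O$ of items.

Let $\PP_S$ denote probability conditioned on $S$ being completable. For each outcome in this event, fix disjoint sets $O_m$, $m\in S$, of occurring items with $r_m(O_m)\ge Q$. Define
\begin{align*}
\nu(i)&=\PP_S(i\text{ occurs}),&\rho(i)&=\nu(i)/\mu(i),\\
a_m(i)&=\PP_S(i\in O_m),&w_m(i)&=a_m(i)/\nu(i),
\end{align*}
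with $0/0=0$, and let $s_m(t)=\PP_S(O_m\text{ uses slot }t)$. Then
\begin{equation}
a_m=w_m\rho\mu,\quad\sum_{m\in S}w_m(i)\le1,\quad\sum_{m\in S}s_m(t)\le1.\label{marg}
\end{equation}
The \emph{level} of an item is $\ell(i)=\lceil\ln\rho(i)\rceil$ if $\rho(i)>4/3$, and $\ell(i)=0$ otherwise. It measures how much the conditioning inflates the item's probability. Only $O(k)$ inflated items occur per SOV.

\head{Lemma 2.} \emph{The levels satisfy $\sum_i\nu(i)\ell(i)\le27kK$.}

\pf See Appendix \ref{appL2}. \done

\subsection{The Scheduling Rule}

We fix the parameters
\begin{gather*}
J=1080k,\qquad H=600J,\qquad\gamma=\frac1{400H},\\
L=\frac{40J^3}{\gamma},\qquad p=\frac{\gamma}{2L}.
\end{gather*}
Note that $p$ is an absolute constant times $k^{-5}$. For an item $i$ of slot $t$, the \emph{claim probability} of SOV $m$ is
\[
c_m(i)=\min\{1,\ L(w_m(i)+s_m(t))\}.
\]
The scheduler is given in Algorithm \ref{algo}. All its random choices are mutually independent and independent of the rates.

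\begin{algorithm}[t]
\caption{Conditioned claim scheduling}\label{algo}
\begin{algorithmic}
\STATE Make each $m\in S$ \emph{active} with probability $p$;
\FOR{$t=1$ \textbf{to} $T$}
\STATE Observe the item $i$ that occurs in slot $t$;
\STATE For each $m\in S$, draw $\xi_m(t)$ uniformly from $[0,1)$;
\STATE Let $m$ \emph{claim} the slot if $\xi_m(t)<c_m(i)$;
\STATE Schedule an active claimant with the largest $w_m(i)$, if there is one;
\ENDFOR
\end{algorithmic}
\end{algorithm}

A slot is \emph{blocked} for $m$ if another active SOV claims it. By \eqref{marg}, given the rates and all random choices of $m$, this has probability at most $2Lp=\gamma$. An active SOV receives every unblocked slot that it claims. It also receives every occurring item with $w_m(i)>\frac12$.

Let $q_m$ be the probability that $m$ completes, given that it is active. Then $\ALG\ge p\sum_{m\in S}q_m$.

\subsection{The Single-SOV Problem}\label{secsingle}

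Fix $m\in S$ and omit its subscript. We divide the items into four classes:
\begin{itemize}
\item \emph{secure} items have $w(i)>\frac12$;
\item \emph{scarce} items have $c(i)<1$ and $\rho(i)>\gamma L$;
\item \emph{ordinary} items are in neither class above and have $w(i)\rho(i)\le\frac23$;
\item \emph{protected} items are all the others.
\end{itemize}
The first two classes are disjoint, since $c<1$ implies $w<1/L$. A protected item has $\rho>\frac43$, so its level is positive. It also has $c=1$, since otherwise $w<1/L$ and $\rho\le\gamma L$ would give $w\rho<\gamma$.

Secure items are never lost, and protected items are few. Lost ordinary items will be replaced by other ordinary items. Scarce items will be replaced by scarce items of the same level.

\subsubsection{Ordinary items}
For an ordinary item, let $\lambda(i)=\gamma$ if $c(i)=1$, and $\lambda(i)=1$ otherwise. This bounds the probability of losing the item. We have
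\begin{equation}
a(i)\le\tfrac23\mu(i),\qquad\lambda(i)a(i)\le\gamma c(i)\mu(i).\label{ord}
\end{equation}
When $c(i)<1$, the second inequality follows from $w\le c/L$ and $\rho\le\gamma L$.

We next choose a scale $d$ and truncated rates $g$. Set $g(i)=\lambda(i)=0$ on items that are not ordinary. Suppose first that the sum of $\mu(i)c(i)$ over ordinary items of positive rate exceeds $H$. On ordinary items, put $g(i)=\min\{1,r(i)/d\}$, where $d>0$ is chosen by continuity so that $\sum_i\mu(i)c(i)g(i)=H$. If that sum is at most $H$, put $d=0$ and $g(i)=\mathbb I(r(i)>0)$ on ordinary items.

In both cases $\sum_i\mu(i)c(i)g(i)\le H$. Every ordinary item satisfies
\begin{equation}
r(i)\ge d\,g(i),\quad\text{with equality if }g(i)<1.\label{trunc}
\end{equation}

\subsubsection{Scarce items}
Call a level $\ell\in\{1,\dots,J\}$ \emph{available} if the sum of $a(i)$ over its scarce items is at least $\gamma$. For each available level, place weights $0\le b(i)\le a(i)$ of total $\gamma$ on its scarce items, filling them in decreasing order of rate. All other items have $b(i)=0$.

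Let $x_\ell$ be the smallest rate that receives positive weight at level $\ell$. The scarce items of level $\ell$ with rate above $x_\ell$ then have $\sum a(i)\le\gamma$. Let $b_\ell(t)$ be the total weight of level $\ell$ in slot $t$. Since scarce items have $c<1$,
\begin{equation}
b_\ell(t)>0\ \Longrightarrow\ b_\ell(t)\le s(t)<1/L.\label{spread}
\end{equation}
Every available level also satisfies $e^\ell>\gamma L=40J^3$.

A \emph{profile} is a sequence $\bl=(\ell_1,\dots,\ell_j)$ of available levels, with $0\le j\le J$ and repetitions allowed. Its \emph{weight} is
\[
y(\bl)=\prod_{\tau=1}^{j}Je^{-\ell_\tau}.
\]

\subsubsection{Cores}
A \emph{core} is a set $O$ of non-scarce items from distinct slots such that
\begin{itemize}
\item[(a)] $\sum_{i\in O}c(i)g(i)\le5H/6$;
\item[(b)] $\sum_{i\in O}\lambda(i)g(i)\le1/10$;
\item[(c)] $O$ has at most $J$ protected items;
\item[(d)] for each available $\ell$, the sum of $b_\ell(t)$ over the slots of $O$ is at most $\gamma/2$.
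\end{itemize}
Conditions (b) and (c) limit the losses. Conditions (a) and (d) leave room for replacements.

A core $O$ \emph{fits} the profile $\bl$ if $r(O)+\sum_\tau x_{\ell_\tau}\ge Q$. Let $E_m(\bl)$ be the event that the occurring items include a core that fits $\bl$.

When $S$ is completable, call $m$ \emph{good} if three conditions hold. The non-scarce items of $O_m$ form a core. The levels of its scarce items, in slot order, form a profile. Each of its scarce items has $r(i)\le x_{\ell(i)}$. For a good SOV, this core fits this profile.

\head{Lemma 3.} \emph{Under $\PP_S$, the expected number of good SOVs is at least $K/10$.}

\pf See Appendix \ref{appL3}. \done

\head{Lemma 4.} \emph{For every $m\in S$, the sum over its profiles satisfies}
\[
W_m\triangleq\sum_{\bl}y(\bl)\,\PP(E_m(\bl))\le4q_m+4e^{-2J},
\]
\emph{where $\PP$ is the original, unconditioned distribution.}

\pf See Appendix \ref{appL4}. \done

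\subsection{The Complete Analysis}\label{secfull}

Events on a finite product probability space \emph{occur disjointly} at an outcome if there are pairwise disjoint sets of coordinates whose values force the respective events. The BKR inequality states that the probability of disjoint occurrence is at most the product of the probabilities of the events. Reimer \cite{reimer} proved this for two arbitrary events, and the general case follows by induction. Our coordinates are the slots.

\smallskip\noindent\emph{Proof of Theorem 3:}
Put $K_1=\lceil K/20\rceil$. By Lemma 3, with $\PP_S$-probability at least $1/20$ there are at least $K_1$ good SOVs. Under $\PP$, this event has probability at least $\theta^K/20$.

On this event, choose a set $G$ of $K_1$ good SOVs, with profiles $\bl^m$. Let $n_\ell$ be the total number of entries equal to $\ell$ in these profiles. The following events occur disjointly:
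\begin{itemize}
\item the events $E_m(\bl^m)$, $m\in G$, forced by the cores;
\item the event that $S\setminus G$ is completable, forced by the sets $O_m$ with $m\notin G$;
\item the event $F$ that at least $n_\ell$ items of level $\ell$ occur for every $\ell\ge1$, forced by the scarce items in the sets $O_m$ with $m\in G$.
\end{itemize}

To bound $\PP(F)$, let $\Lambda_\ell=\sum_{i:\ell(i)=\ell}\mu(i)$. An item of level $\ell\ge1$ has $e^\ell\mu(i)\le e\nu(i)$. Lemma 2 thus gives $\sum_{\ell\ge1}e^\ell\Lambda_\ell\le27ekK\le JK$. We use a union bound, followed by the inequality $\Lambda^j/j!\le z^je^{\Lambda/z}$ with $z=Je^{-\ell}$, to obtain
\[
\PP(F)\le\prod_{\ell\ge1}\frac{\Lambda_\ell^{n_\ell}}{n_\ell!}\le e^K\prod_{m\in G}y(\bl^m).
\]
Now sum over all choices of $G$ and of the profiles. The BKR inequality and \eqref{rest} give
\begin{align*}
\frac{\theta^K}{20}&\le e^{K+K_1}\theta^{K-K_1}\sum_{|G|=K_1}\ \prod_{m\in G}W_m\\
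&\le e^{K+K_1}\theta^{K-K_1}\Big(\frac e{K_1}\sum_{m\in S}W_m\Big)^{K_1}.
\end{align*}
Taking $K_1$-th roots and using $K\le20K_1$, we get
\[
\sum_{m\in S}W_m\ge\frac{e^{-22}}{400}\,\theta K\ge e^{-28}\theta K.
\]
Since $\theta\ge e^{-k}$ and $J=1080k$, we have $4e^{-2J}\le e^{-28}\theta/2$. Lemma 4 now yields
\[
\ALG\ge p\sum_{m\in S}q_m\ge\frac{e^{-28}}{8}\,p\,\theta K.
\]
As $p$ is a constant times $k^{-5}$, Lemma 1 shows that this is at least $c_0\varphi(\omega)n$.

It remains to treat general distributions. Cap the rates at $Q$, which changes neither optimum, and round them up to multiples of $2^{-j}Q$. Rounding does not decrease $\OPT$, so each rounded instance has online value at least $c_0\varphi(\omega)n$.

The online value equals $\mathcal V_1(\boldsymbol0)$, where $\mathcal V_{T+1}(\boldsymbol z)=\sum_m\mathbb I(z_m\ge Q)$ and
\[
\mathcal V_t(\boldsymbol z)=\E\max_m\mathcal V_{t+1}(\boldsymbol z+r_m(t)\boldsymbol e_m).
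\]
Here $\boldsymbol e_m$ is the $m$-th unit vector. Define $\mathcal V^j_t$ likewise for the rounded rates. We claim that $\boldsymbol z^j\downarrow\boldsymbol z$ implies $\mathcal V^j_t(\boldsymbol z^j)\to\mathcal V_t(\boldsymbol z)$. For $t=T+1$, this is right-continuity of the step function. For smaller $t$, it follows by backward induction and bounded convergence, since the rounded rates decrease to the capped rates. Hence the rounded online values converge to $\ALG$. \done

\subsection{Implementation Issues}
Algorithm \ref{algo} serves to show that Theorem 1 is nearly tight. Computing $S$ and the conditional marginals may take exponential time, and our value of $c_0$ is far too small for system design. The optimal online scheduler inherits the guarantee. We make no such claim for VEDS.

\subsection{Extension to the Sigmoid Objective}

\head{Corollary 1.} \emph{Under Assumptions 1 and 2, let $f:[0,\infty)\to[0,1]$ be continuous and nondecreasing, and let $\OPT_f=\omega n>0$. Then $\ALG_f\ge c_0\varphi(\omega/2)n$.}

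\pf For $u\in(0,1]$, let $\omega_un$ be the offline optimum for the expected number of SOVs with utility at least $u$. This is a step objective or a constant. Since
\[
\int_0^1\omega_u\,du\ge\omega=\int_0^1\frac{\omega}{2\sqrt u}\,du,
\]
some $u$ has $\omega_u\ge\omega/(2\sqrt u)\ge\omega/2$. Theorem 3, whose conclusion is trivial for a constant objective, gives $\ALG_f\ge uc_0\varphi(\omega_u)n\ge c_0\varphi(\omega/2)n$. \done

For $f=\sigma$, this bound does not depend on $\alpha$. By Theorem~1, no bound that is uniform in $\alpha$ can exceed $\omega^2n/2$ for $\omega<1$.

\section{Necessity of the Assumptions}

\subsection{Impact of Dependence Across Slots}

\head{Proposition 1.} \emph{Suppose that Assumption 2 holds and the joint rate distribution is known, but the slots may be dependent. For every $n$, there is an instance with $\OPT=n$ and $\ALG\le1+\ln n$.}

\pf We put geometric rates on the triangular instance of \cite{kvv}. Let $\pi$ be a uniformly random ordering of the SOVs, and let $Q=2^n$. For $j=1,\dots,n$, slot $2j-1$ offers rate $2^j$ to $\pi(j),\dots,\pi(n)$. Slot $2j$ offers rate $Q-2^j$ to $\pi(j)$. All other rates are zero.

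Giving both slots to $\pi(j)$ completes every SOV. On the other hand, $\pi(j)$ cannot complete without slot $2j-1$, since the earlier slots offer it less than $2^j$ in total. When that slot is assigned, $\pi(j)$ is uniform among $n-j+1$ candidates. Hence $\ALG\le\sum_j1/(n-j+1)$. \done

\subsection{Impact of Relay Energy Budgets}

\head{Proposition 2.} \emph{For every integer $D\ge1$ and every $\epsilon>0$, there is an instance with one SOV, i.i.d.\ slots and OPV energy budgets that has the following properties. An offline scheduler completes within the budgets with probability at least $1-\epsilon$. Every online scheduler with $D$ times the budgets completes with probability at most $\epsilon$.}

\pf See Appendix \ref{appP2}. \done

Theorem 3 thus accommodates the dependence that shared relays create within a slot. It cannot accommodate the coupling that their batteries create across slots.

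\section{Conclusions}
We have bounded how far online scheduling of all-or-nothing uploads can be improved. With independent slots, known distributions and only peak power constraints, an offline fraction $\omega$ yields a worst-case online fraction $\omega^{2+o(1)}$ as $\omega\to0$. For fixed $\omega$, the online fraction is bounded away from zero, whatever the model size. Dependent slots or binding relay budgets remove this guarantee.

We have not closed the factor $O(\ln^5(e/\omega))$ between the two bounds. It also remains open whether a polynomial-time scheduler can attain the quadratic law.

\appendices

\section{Proof of Theorem 2}\label{appT2}
Say that an SOV is \emph{on} in a slot if its rate there is positive. It is on in at least $j$ slots with probability at most $\binom TjT^{-j}\le1/j!$. Hence $\omega\le1/B!$.

Call an SOV \emph{exact} if it is on in exactly $B$ slots. The probability $\pi_B$ of this event tends to $1/(eB!)$ as $T\to\infty$. Set $n=\lfloor T/(2B^2\pi_B)\rfloor$. Given an exact SOV, any other fixed SOV is exact and shares an on slot with it with probability at most $\pi_BB^2/T$. With probability at least $\frac12$, no other SOV does so. All exact SOVs without such a conflict can be completed together. Hence $\omega\ge\pi_B/2\ge1/(6B!)$ for large $T$.

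Online, at most $T$ SOVs ever deliver data. When an SOV first does so, it needs $B-1$ further on slots. Given the past, these exist with probability at most $1/(B-1)!$. Therefore
\[
\ALG\le\frac{T}{(B-1)!}=(2e+o(1))B^3\pi_B^2n\le22B^3\omega^2n
\]
for large $T$, because $8e<22$. Finally, $2^{B-1}\le B!\le1/\omega$ gives $B\le\log_2(2/\omega)$.

\section{Proof of Lemma 1}\label{appL1}
By the choice of $S$, every set $A$ of size $j\ge1$ has $P(A)\le(\theta K/j)^j$. For $j=K-|G|\ge1$, this gives \eqref{rest}, since $(K/j)^j\le e^{K-j}$. The case $G=S$ is immediate.

The offline scheduler completes at least $j$ SOVs with probability at most
\[
\binom nj\Big(\frac{\theta K}{j}\Big)^j\le\Big(\frac{en\theta K}{j^2}\Big)^j.
\]
This probability is therefore at most $\min\{1,en\theta K/j^2\}$. Summing over $j\ge1$,
\[
\omega n\le\int_0^\infty\min\Big\{1,\frac{en\theta K}{z^2}\Big\}dz=2\sqrt{en\theta K}.
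\]
This proves the first claim. As $K\le n$, it also gives $\theta\ge\omega^2/(4e)$. Hence $k\le2+\ln(4e)+2\ln(1/\omega)\le5\ln(e/\omega)$.

\section{Proof of Lemma 2}\label{appL2}
The relative entropy of $\PP_S$ with respect to $\PP$ is $K\ln(1/\theta)\le kK$. Since $\PP$ is a product measure, this is at least the sum of the relative entropies of the slot marginals. Using $\sum_i\nu(i)=\sum_i\mu(i)$, we obtain
\[
\sum_i\mu(i)\big(\rho(i)\ln\rho(i)-\rho(i)+1\big)\le kK.
\]
Every term is nonnegative. For an item of positive level, the term is $\nu(i)$ times $\ln\rho-1+1/\rho$, which increases for $\rho\ge1$. At level $1$, this factor is at least $\ln\frac43-\frac14>\frac1{27}$. At level $2$ it is at least $1/e$, and at level $\ell\ge3$ it is at least $\ell-2$. In each case it is at least $\ell/27$, which proves the lemma.

\section{Proof of Lemma 3}\label{appL3}
All probabilities in this proof refer to $\PP_S$. We list the ways in which $m$ can fail to be good. The first four are bounded by Markov's inequality.

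\begin{enumerate}
\item By \eqref{ord}, $\sum_{i\in O_m}c(i)g(i)$ has mean at most $2H/3$. So (a) fails with probability at most $4/5$.

\item By \eqref{ord}, $\sum_{i\in O_m}\lambda(i)g(i)$ has mean at most $\gamma H=1/400$. So (b) fails with probability at most $1/40$.

\item By Lemma 2 and the disjointness of the sets $O_m$, the probability that $\sum_{i\in O_m}\ell(i)>J$, averaged over $m\in S$, is at most $27k/J=1/40$. Outside this event, (c) holds, and $O_m$ has at most $J$ scarce items, each of level at most $J$.

\item For an available level $\ell$, the sum of $b_\ell(t)$ over the slots of $O_m$ has mean $\sum_ts(t)b_\ell(t)\le\gamma/L$, by \eqref{spread}. So (d) fails with probability at most $2J/L$.

\item For each $\ell\le J$, consider the scarce items of level $\ell$ with rate above $x_\ell$, or all of them if $\ell$ is not available. They have $\sum a(i)\le\gamma$. So $O_m$ contains such an item, for some $\ell\le J$, with probability at most $J\gamma$.
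\end{enumerate}
If none of these events happens, $m$ is good. The five bounds add up to less than $9/10$, which proves the lemma.

\section{Proof of Lemma 4}\label{appL4}
Fix $m$ and a profile $\bl=(\ell_1,\dots,\ell_j)$, and condition throughout on $m$ being active.

Call slot $t$ \emph{marked} if its occurring item $i$ satisfies
\[
\xi_m(t)<Le^{-\ell(i)}b(i)/\mu(i).
\]
Only slots with scarce items can be marked. For a scarce item, the threshold is at most $La(i)/(\rho(i)\mu(i))=Lw(i)\le c(i)$. Thus a slot marked at level $\ell$ is claimed by $m$ and has rate at least $x_\ell$.

Slot $t$ is marked at level $\ell$ with probability $u_\ell(t)=Le^{-\ell}b_\ell(t)$, independently across slots. Put $u_\ell=\sum_tu_\ell(t)=\gamma Le^{-\ell}$. Available levels have $e^\ell>\gamma L$, so the total number $Z$ of marked slots has mean at most $e/(e-1)<2$. It follows that $\E e^Z\le e^{2(e-1)}\le e^4$, and
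\begin{equation}
\PP(Z>4J)\le e^{4-4J}\le4^{-J}e^{-2J}.\label{ztail}
\end{equation}

For a tuple $\boldsymbol t=(t_1,\dots,t_j)$ of distinct slots, let $E^{\boldsymbol t}$ be the event that the items occurring in the other slots include a core that fits $\bl$. Let $N$ count the tuples for which $E^{\boldsymbol t}$ holds and each $t_\tau$ is marked at level $\ell_\tau$. For $j=0$, $N$ is the indicator of $E_m(\bl)$. We bound $\PP(N>0)$ from both sides.

\smallskip\noindent\emph{Step 1: adding scarce items to a core.}
The event $E^{\boldsymbol t}$ is independent of the items and marks in the slots of $\boldsymbol t$. Hence
\[
\E N=\E\Big[\sum_{\boldsymbol t}\mathbb I(E^{\boldsymbol t})\prod_\tau u_{\ell_\tau}(t_\tau)\Big].
\]
On $E_m(\bl)$, fix an occurring core that fits $\bl$. Choose $t_1,t_2,\dots$ in turn, avoiding its slots and the earlier choices. By (d) and \eqref{spread}, the slots allowed for $t_\tau$ have total $b_{\ell_\tau}$-weight at least $\gamma/2-J/L\ge\gamma/4$. Therefore
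\[
\E N\ge\PP(E_m(\bl))\prod_\tau\frac{u_{\ell_\tau}}4 .
\]
If $Z>5J$, more than $4J$ marks lie outside any given tuple. By independence and \eqref{ztail},
\[
\E[N\,\mathbb I(Z>5J)]\le\PP(Z>4J)\prod_\tau u_{\ell_\tau}\le e^{-2J}\prod_\tau\frac{u_{\ell_\tau}}4 .
\]
If $Z\le5J$, then $N\le(5J)^j$. Subtracting the last two displays and using $u_\ell/(20J)=2J\cdot Je^{-\ell}$, we obtain
\begin{equation}
\PP(N>0)\ge(2J)^jy(\bl)\big(\PP(E_m(\bl))-e^{-2J}\big).\label{Nlow}
\end{equation}

\smallskip\noindent\emph{Step 2: replacing lost ordinary items.}
If $d>0$, let $\mathcal G$ be the event that the sum of $c(i)g(i)$ over the occurring items is at least $11H/12$. If $d=0$, let $\mathcal G$ be the sure event. For $d>0$, the sum has mean $H$ and independent terms in $[0,1]$. The Chernoff bound gives $\PP(\mathcal G^c)\le e^{-H/288}\le e^{-2J}$.

Condition on rates and marks for which $N>0$ and $\mathcal G$ hold. Fix a tuple counted by $N$ and a corresponding core $O$. The marks involve only slots with scarce items. So $m$ still claims the ordinary items independently, with probabilities $c(i)$, and each slot is still blocked with probability at most $\gamma$. We make three observations.

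\begin{enumerate}
\item SOV $m$ receives all secure items of $O$. Except with probability $2J\gamma$, it also receives the protected items of $O$ and the slots of the tuple.

\item By (b) and Markov's inequality, except with probability $1/10$, the lost ordinary items of $O$ have total $g$ below $1$. Each of them then has $g<1$. By \eqref{trunc}, their total rate is at most $d$.

\item Suppose that $d>0$. Let $R$ be the sum of $c(i)g(i)$ over the occurring items outside $O$. By (a) and $\mathcal G$, we have $R\ge H/12$. The total $g$ of those that $m$ claims has mean $R$ and variance at most $R$. It is thus below $R/2$ with probability at most $48/H$. The total $g$ of those both claimed and blocked has mean at most $\gamma R$. It thus exceeds $R/4$ with probability at most $4\gamma$. Otherwise, $m$ receives ordinary items outside $O$ of total $g$ at least $R/4\ge1$. By \eqref{trunc}, their total rate is at least $d$.
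\end{enumerate}
The exceptional probabilities add up to less than $\frac12$. Outside the exceptional events, the gain covers the loss, and $m$ delivers at least $r(O)+\sum_\tau x_{\ell_\tau}\ge Q$ bits. Hence
\begin{equation}
\PP(N>0)\le2q_m+e^{-2J}.\label{Nup}
\end{equation}

\smallskip\noindent\emph{Step 3: summing over profiles.}
Available levels have $Je^{-\ell}\le1/(2J)$, so $(2J)^jy(\bl)\le1$. Together with \eqref{Nlow} and \eqref{Nup}, this gives
\[
y(\bl)\,\PP(E_m(\bl))\le(2J)^{-j}\big(2q_m+2e^{-2J}\big).
\]
There are at most $J^j$ profiles of length $j$. Summing over $j\ge0$ proves the lemma.

\section{Proof of Proposition 2}\label{appP2}
There are $U$ OPVs and $T=\lfloor U/3\rfloor$ slots, and we let $U\to\infty$. The SOV has ample energy but no direct link. In each slot, a uniformly random pair of OPVs hears it, with signal-to-noise ratio $1$ at its peak power. Its gain to every other OPV is zero.

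All OPVs have the same constant gain to the RSU. Call the energy with which one OPV produces $\chi=1$ in a cooperative slot a \emph{unit}. Each OPV has a budget of one unit and may spend it in a single slot. Set $Q=T\kappa\beta/2$. Decoding requires $\chi\le1$. The SOV therefore completes exactly when, in every slot, the two OPVs that hear it relay with one unit in total.

\smallskip\noindent\emph{Offline.}
View the pairs as the edges of a random multigraph on the OPVs. We use the standard count for subcritical random graphs \cite{er}. A component with more edges than vertices contains a path on some number $v$ of vertices, together with a further edge from each end to the path. The expected number of these structures is at most
\[
\sum_{v\ge2}v^2U^v\Big(T\Big/\binom U2\Big)^{v+1}=O(1/U).
\]
With probability $1-o(1)$, every component is thus a tree or has exactly one cycle. The edges can then be assigned to distinct endpoints. Letting the assigned OPV relay in each slot completes the upload.

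\smallskip\noindent\emph{Online.}
Any scheduler can be modified to spend one unit in every slot, ignoring the budgets, without changing its behavior on runs where it completes. It suffices to show that such a scheduler makes some OPV spend more than $D$ units with probability $1-o(1)$. We use layered induction as in \cite{abku}.

Take $C=2D+1$ consecutive phases of $\lfloor T/C\rfloor$ slots. Set $\delta_0=1$ and $\delta_{j+1}=\delta_j^2/(20C)$. We claim that after phase $j$, with probability $1-o(1)$, at least $\delta_jU$ OPVs have spent at least $j/2$ units. This is clear for $j=0$.

Given such a set $A$ after phase $j$, scan the next phase. Collect each pair that lies in $A$ and is disjoint from the pairs already collected. While fewer than $\delta_jU/4$ pairs have been collected, each slot adds one with probability at least $\delta_j^2/5$, for large $U$. By comparison with a binomial variable, at least $\delta_{j+1}U$ pairs are collected with probability $1-o(1)$, uniformly over schedulers. In each collected pair, one OPV spends at least another half unit. This proves the claim.

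After phase $C$, some OPV has spent at least $D+\frac12$ units, which proves the proposition.

\end{document}
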